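# Parallel approximation of smooth multi-valued programs under exact covering constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth quadratic integer programs in $n$ variables of constant range whose covering constraints must hold exactly. Serna and Xhafa stated that additive error $\varepsilon n^2$ is always achievable in NC. This fails unless P = NP, and we determine the true error up to constant factors. Suppose there are at most $\mu n$ constraints, each with slack at least $B$ times its largest coefficient, and put
$$\phi(\mu,B)=\min\Big\{1,\ \mu,\ \sqrt{\ln(1+\mu)/B}\Big\}.$$
For all fixed $\mu,B>0$, a deterministic NC algorithm finds a feasible point with error $O(\phi n^2)$, while error $c_0\phi n^2$ is NP-hard to achieve. The constants do not depend on $\mu$ or $B$. The algorithm extends to every fixed degree and to ranges written in binary, with the error measured against the sum of the ranges. We also remove the denseness assumption from the NC approximation schemes for two high multiplicity scheduling problems, provided that machine capacities are absent or may be exceeded by a factor $1+\varepsilon$, rounded up. With exact binary capacities and zero costs allowed, no finite ratio is achievable in NC unless P = NC.

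**Mathematics Subject Classification.** 68W10, 68W25, 68Q17, 90B35, 90C20.

**Keywords and phrases.** Parallel approximation, smooth integer programming, discrepancy, high multiplicity scheduling.

## 1. Introduction

A high multiplicity scheduling instance lists types of jobs together with the number of copies of each type. Granot, Skorin-Kapov and Tamir [15] solved two such problems in polynomial time by quadratic programming. Serna and Xhafa [25] took up their parallel approximation on dense instances. For this purpose they introduced *smooth multi-valued quadratic programming* (Smooth MQP), in which a quadratic function with suitably bounded coefficients is minimized over bounded integer vectors satisfying covering constraints $Wx\ge d$.

Smooth programs go back to Arora, Karger and Karpinski [2], whose algorithm has additive error $\varepsilon n^2$ but satisfies linear side constraints only approximately. A parallel version for 0/1 variables appears in [24]. The main theorem of [25], Theorem 3.1 there, asserts error $\varepsilon n^2$ in NC with $Wx\ge d$ satisfied *exactly*.

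That assertion needs a further hypothesis. Take the vertex cover constraints of a bounded-degree graph and the objective $n\sum_i x_i$. Error $\varepsilon n^2$ would give an approximation scheme for an APX-hard problem [22]. The difficulty lies in inequality (7) of [25]: a rounding that preserves feasibility, such as that of [1], cannot in general keep other linear forms within $O(\sqrt{n\log n})$.

We determine what exact feasibility costs. For constant ranges and fixed $\mu$ and $B$, the best possible error is $\Theta(\phi(\mu,B)\,n^2)$ unless P = NP, and it is attained in NC (Corollary 3.2 and Theorem 3.3). The algorithm also handles growing parameters, any fixed degree and binary ranges (Theorem 3.1). For constant ranges it recovers the conclusion of [25] whenever $W$ has rank $o(n)$, or whenever $B/\ln(1+m/n)\to\infty$, where $m$ is the number of constraints.

The closest earlier bounds come from randomized rounding. Scaling followed by Raghavan's rounding [23], which can be done in NC [13, 21], gives $\sqrt{\log m/B}$ in place of $\phi$. That bound is vacuous for slack below $\log m$. For linear objectives, Srinivasan [26] and Chen, Harris and Srinivasan [9] improve on the $\log m$ by sequential algorithms. The bounds of [9] depend on the column sums of $W$, which can be as large as $m$. They either relax the upper bounds on the variables or lose a logarithmic factor. Our bound holds for arbitrary column sums and respects all constraints.

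The main step is a rounding theorem (Theorem 3.8). Roughly, if each constraint may be overshot by $h$, then prescribed linear forms need only move by $O(n\ln(1+m/n)/h)$. We use the partial colouring method of Bansal [3] and Lovett and Meka [20], which was applied to rounding in [4, 17]. Before each colouring we lower all fractional coordinates by a common amount. A row then gains an amount linear in its weight on these coordinates, while the colouring costs only the square root of that weight. The lower bound aggregates the equations of a gap instance with many sign patterns, an idea used for discrepancy by Charikar, Newman and Nikolov [7].

Section 2 contains the definitions and the results we quote. Section 3 proves the upper and lower bounds. Section 4 returns to scheduling and addresses the question in [25] about instances that are not dense.

## 2. Preliminaries and definitions

The input length is denoted by $L$, and $1/\varepsilon$ is always an integer at least 3. An algorithm is *fast* if it is deterministic, runs in time polynomial in $\log L$ and $1/\varepsilon$, and uses a number of processors polynomial in $L$ and $1/\varepsilon$. For fixed $\varepsilon$, a fast algorithm is an NC algorithm. Ranks, row bases and orthogonal projections of rational matrices are computable in NC [6]. We write $u^+$ and $u^-$ for the coordinatewise positive and negative parts of $u$, so that $u=u^+-u^-$.

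**Definition 2.1** (smooth multi-valued program). Let $c_1,\dots,c_n$ be positive integers written in binary, and let $N=\sum_{i=1}^n c_i$. Let $W$ be a non-negative rational $m\times n$ matrix without zero rows, where $m\ge1$. The program
$$\min\{g(x):\ Wx\ge d,\ 0\le x\le c,\ x\in\mathbb Z^n\}$$
is *smooth of degree $D$* if $g$ is a rational polynomial of degree at most $D$ in which every monomial of degree $e$ has a coefficient of absolute value at most $N^{D-e}$. The *slack* of row $k$ is
$$b_k=\frac{\langle W_k,c\rangle-d_k}{\max_i w_{ki}}.$$

The program is feasible exactly when all $b_k\ge0$. Its optimum is denoted by OPT. After the objective is divided by a constant, Smooth MQP is contained in the case $D=2$, $c_i=O(1)$.

We use three known results.

**Theorem 2.2** (Young [27]). *Let $P$ and $Q$ be non-negative matrices and $p,q$ non-negative vectors. A fast algorithm either correctly reports that $\{x\ge0: Px\le p,\ Qx\ge q\}$ is empty, or returns $x\ge0$ with $Px\le(1+\varepsilon)p$ and $Qx\ge q$.*

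**Theorem 2.3** (Ghaffari and Grunau [13, Theorem 1.2]). *Given $a_1,\dots,a_M\in\mathbb Q^f$, one can find in NC a vector $\chi\in\{\pm1\}^f$ with $|\langle a_l,\chi\rangle|=O(\sqrt{\log 2M})\,\|a_l\|_2$ for all $l$.*

Long entries cause no difficulty here, since each $a_l$ can first be truncated to $O(\log f)$ bits relative to its largest entry.

**Theorem 2.4** (Feige [11]). *There is $\kappa_0\in(0,1)$ with the following property. Among CNF formulas with three distinct variables per clause and five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\kappa_0$ fraction of the clauses.*

## 3. Approximating smooth multi-valued programs

For a feasible program and $0\le B\le\min_k b_k$, define
$$\Gamma=\min\left\{\operatorname{rank}W,\ \sqrt{\frac{Nn\ln(1+m/n)}{B}}\right\}.$$
The second term is infinite when $B=0$.

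**Theorem 3.1.** *Fix $D\ge1$. Given a feasible smooth program of degree $D$ and $\varepsilon\ge N^{-1/3}$, a deterministic algorithm finds an integral $y$ with $Wy\ge d$, $0\le y\le c$ and*
$$g(y)\le \mathrm{OPT}+C_D\,(\varepsilon N+\Gamma)\,N^{D-1},$$
*where $C_D$ depends only on $D$. It runs in time polynomial in $\log L$ and $1/\varepsilon$ on $2^{O(1/\varepsilon^2)}L^{O(1)}$ processors.*

For fixed $\varepsilon$, the instances with $N<\varepsilon^{-3}$ have boundedly many points and are solved by enumeration. If all $c_i\le\bar c$ and $m\le\mu n$, then $N\le\bar c n$ and $\Gamma\le\sqrt{\bar c}\,\phi(\mu,B)\,n$. Taking $\varepsilon\le\phi(\mu,B)$ in the theorem gives part (a) below, and part (b) is immediate.

**Corollary 3.2.** *Consider feasible Smooth MQP instances, with the constants that bound the ranges and the coefficients fixed.*

*(a) For fixed $\mu,B>0$, instances with $m\le\mu n$ and all slacks at least $B$ can be solved in NC with error $O(\phi(\mu,B)n^2)$. The implied constant is independent of $\mu$ and $B$.*

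*(b) On any family in which $\operatorname{rank}W=o(n)$ or $\min_k b_k/\ln(1+m/n)\to\infty$, error $\varepsilon n^2$ is achievable in NC for every fixed $\varepsilon$. If also $\mathrm{OPT}=\Omega(n^2)$, the family has an NC approximation scheme.*

The bound in (a) is optimal, even among sequential algorithms.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $D\ge1$. Unless P = NP, no polynomial-time algorithm always finds a feasible point of a feasible smooth 0/1 program of degree $D$ with error at most*

*(a) $c_0\,\phi(\mu,B)\,n^D$, on instances with $m\le\mu n$ and all slacks at least $B$, for any fixed $\mu,B>0$;*

*(b) $c_0n^D/K$, on instances with $m=n^{O(1)}$ and all slacks at least $K\log_2n$, for any fixed integer $K\ge1$.*

Put $z=c-x$, and let $P\in[0,1]^{m\times n}$ be obtained by dividing each row of $W$ by its largest entry. The constraints become
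$$Pz\le b,\qquad 0\le z\le c. \tag{1}$$
The proof of Theorem 3.1 has three steps.

1. Use positive linear programs to list fractional solutions of (1), one of which is close to an optimal solution (Section 3.1).
2. Scale each of them down to make room in the constraints, and round it (Sections 3.2 and 3.3).
3. Return the best rounded point.

Theorem 3.3 is proved in Section 3.4.

### 3.1. Reducing to positive linear programming

Introduce a coordinate $x_0=c_0'=N$, and write $c'=(N,c_1,\dots,c_n)$. Multiply each monomial of degree $e$ by $(x_0/N)^{D-e}$, and share its coefficient equally among the orderings of its factors. This gives
$$g(x)=\sum_{i_1,\dots,i_D=0}^nT_{i_1\dots i_D}\,x_{i_1}\cdots x_{i_D},$$
with $T$ symmetric and all entries in $[-1,1]$.

For $I=(i_1,\dots,i_{D-1})\in\{0,\dots,n\}^{D-1}$, let
$$u_I=(T_{I,1},\dots,T_{I,n}),\qquad \pi_I=\frac{c'_{i_1}\cdots c'_{i_{D-1}}}{(2N)^{D-1}}.$$
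The $\pi_I$ sum to 1. Hence $\|v\|_g=\sum_I\pi_I|\langle u_I,v\rangle|$ is a seminorm with $\|v\|_g\le\|v\|_1$.

**Lemma 3.4.** *If $0\le x,x'\le c$, then $|g(x)-g(x')|\le D(2N)^{D-1}\|x-x'\|_g$.*

*Proof.* Replace $x$ by $x'$ in the $D$ arguments of $T$, one argument at a time. By symmetry, each of the $D$ differences has the form $\sum_I\rho_I\langle u_I,x-x'\rangle$. Here $\rho_I$ is a product of coordinates of $x$ and $x'$, so $0\le\rho_I\le(2N)^{D-1}\pi_I$. □

The next proposition uses the exhaustive sampling of [2], with the mean-square estimate known as Maurey's argument (see [5]). Enumerations whose size is exponential only in a power of $1/\varepsilon$ are familiar from [12].

**Proposition 3.5.** *Within the resources of Theorem 3.1 one can list fractional solutions of (1) such that every solution $z^*$ of (1) satisfies $\|z'-z^*\|_g\le12\varepsilon N$ for some listed $z'$.*

*Proof.* Let $s=\varepsilon^{-2}$ and $n'=\max(n,s)$, and take a prime $p$ with $2n'<p\le4n'$. With $e_i$ the $i$th unit vector, split each $c_ie_i$ into $\lceil c_in'/N\rceil$ equal pieces. There are at most $2n'$ pieces, each of $\ell_1$-norm at most $N/n'$. Add zero pieces and index them all as $\psi_a$, $a\in\mathbb Z_p$. Form the $2^sp^2$ vectors
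$$\tilde z=\frac ps\sum_{j=1}^s\xi_j\,\psi_{\alpha+j\beta},\qquad \alpha,\beta\in\mathbb Z_p,\quad \xi\in\{0,1\}^s.$$

Write $z^*=\sum_a\zeta_a\psi_a$ with $\zeta_a\in[0,1]$. Choose $\alpha,\beta$ uniformly. Given them, choose the $\xi_j$ independently with means $\zeta_{\alpha+j\beta}$. The vectors $p\,\xi_j\psi_{\alpha+j\beta}$ are pairwise independent, have mean $z^*$, and have $\ell_1$-norm at most $4N$. Therefore $\mathbb E|\langle u_I,\tilde z-z^*\rangle|\le4N/\sqrt s$ for every $I$. Some $\tilde z$ thus has $\|\tilde z-z^*\|_g\le4\varepsilon N$. Call it *good*.

For every $\tilde z$, apply Theorem 2.2 to the following system in non-negative variables $z$, $x$ and $t_I$:
$$\text{(LP)}\quad\begin{cases}Pz\le b,\qquad z+x\le c,\qquad \sum_I\pi_It_I\le4\varepsilon N,\\[2pt] \langle u^+,z\rangle+\langle u^-,x\rangle+t_I\ge\langle u,\tilde z\rangle+\langle u^-,c\rangle\quad\text{for all } I \text{ and } u=\pm u_I.\end{cases}$$
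Covering rows with a non-positive right-hand side are dropped. Whenever a vector is returned, list $z'=z/(1+\varepsilon)$. This point satisfies (1), and $\|z-z'\|_1\le\varepsilon N$.

For a good $\tilde z$, the system has the solution $z=z^*$, $x=c-z^*$, $t_I=|\langle u_I,z^*-\tilde z\rangle|$, so a vector is returned. It satisfies $x\le(1+\varepsilon)c-z$. Substituting this into the covering rows gives $|\langle u_I,z-\tilde z\rangle|\le t_I+\varepsilon N$. Hence
$$\|z-\tilde z\|_g\le4\varepsilon(1+\varepsilon)N+\varepsilon N\le7\varepsilon N,$$
and the triangle inequality completes the proof. □

### 3.2. Partial colouring in parallel

We need the lemma of Lovett and Meka [20] in a parallel form. Derandomizing their walk by exponential weights is due to Levy, Ramadas and Rothvoss [19]. Short walks with pairwise independent steps are used in [14]. We combine the two ideas and give the full proof.

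**Lemma 3.6.** *Given $a_1,\dots,a_M\in\mathbb Q^f$, one can find in NC a list $\mathcal S$ of at most $4f$ sign vectors with two properties. A uniform $\sigma\in\mathcal S$ has mean zero and identity covariance. Every $\sigma\in\mathcal S$ satisfies $|\langle a_l,\sigma\rangle|\le K_0\|a_l\|_2$ for all $l$, where $K_0=O(\sqrt{\log(4fM)})$ is a positive integer.*

*Proof.* Keep $f$ columns of the Sylvester Hadamard matrix of order $2^{\lceil\log_2f\rceil}$, and let $\tau$ range over the rows. Apply Theorem 2.3 to all coordinatewise products $a_l\circ\tau$, obtaining $\chi$. List the vectors $\pm\tau\circ\chi$. Orthogonality of the columns gives the covariance. □

Call a coordinate *free* if its value lies in $(\varepsilon,1-\varepsilon)$.

**Lemma 3.7.** *Let $y^0\in[0,1]^f$ and $v_1,\dots,v_M$ be rational vectors with $\|v_k\|_2\le1$. Let $\lambda_k$ be integers with $0\le\lambda_k=O(\log2M)$ and*
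$$\sum_ke^{-\lambda_k^2/16}\le f/16. \tag{2}$$
*A fast algorithm finds $y\in[0,1]^f$ with at most $f/2$ free coordinates and $\langle v_k,y-y^0\rangle\le\lambda_k$ for all $k$.*

*Proof.* Let $K_0$ be the bound of Lemma 3.6 for $f+M$ vectors. Put
$$\Lambda=\max_k\lambda_k,\qquad \gamma=\frac{\varepsilon}{K_0(\Lambda+1)},\qquad \beta_k=\lambda_k/6.$$
Start from $y=y^0$ and rational weights $\omega_k$ between $\frac32e^{-\lambda_k^2/16}$ and $2e^{-\lambda_k^2/16}$. The potential
$$\Psi=\sum_iy_i(1-y_i)+\sum_k\omega_k$$
is initially at most $3f/8$.

Write $X_k=\langle v_k,y-y^0\rangle$, and call $k$ *tight* if $X_k>\lambda_k-1$. While more than $f/2$ coordinates are free, perform the following step. Let $\Pi$ be the orthogonal projection onto the space of vectors that are supported on the free coordinates and orthogonal to all tight $v_k$. Apply Lemma 3.6 to the vectors $\Pi e_i$ and $\Pi v_k$. For each $\sigma\in\mathcal S$, put $\Delta=\gamma\Pi\sigma$ and $\xi_k=\beta_k\langle v_k,\Delta\rangle$, and consider the update
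$$y\leftarrow y+\Delta,\qquad \omega_k\leftarrow\omega_k\,\frac{1+\xi_k+\xi_k^2}{1+\beta_k^2\gamma^2}.$$
Carry out the update that gives the least $\Psi$.

We have $|\Delta_i|\le\varepsilon$ and $|\langle v_k,\Delta\rangle|\le1/(\Lambda+1)$. Only free coordinates and non-tight $X_k$ change. So $y$ stays in the cube, $X_k\le\lambda_k$ throughout, and $|\xi_k|\le1$.

Averaging over $\mathcal S$ gives
$$\mathbb E\Delta=0,\qquad \mathbb E\|\Delta\|_2^2=\gamma^2\operatorname{rank}\Pi,\qquad \mathbb E\xi_k^2\le\beta_k^2\gamma^2.$$
The step therefore lowers $\Psi$ by at least $\gamma^2\operatorname{rank}\Pi$.

Since $1+\xi+\xi^2\ge e^\xi$ for $|\xi|\le1$, during the first $3/\gamma^2$ steps we have
$$\omega_k\ge\exp\big(\tfrac13-\tfrac{\lambda_k^2}{16}+\beta_kX_k-3\beta_k^2\big).$$
For a tight $k$ the exponent is at least $(\lambda_k-4)^2/48$, so $\omega_k\ge1$. Thus at most $\Psi\le3f/8$ indices are tight, and $\operatorname{rank}\Pi>f/2-3f/8=f/8$. After $3/\gamma^2$ steps $\Psi$ would be negative. The process therefore stops earlier.

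All arithmetic is exact. Each $\Pi$ is determined by the $v_k$ and two index sets. So a step adds to the lengths of $y$ and the $\omega_k$ a number of bits that is polynomial in $1/\varepsilon$ and the length of the $v_k$. □

### 3.3. Rounding the fractional solution

**Theorem 3.8.** *Let $z\in[0,1]^n$, $P\in[0,1]^{m\times n}$ of rank $r\ge1$, $u_1,\dots,u_q\in[-1,1]^n$ and $h\ge0$ be rational. Put $\ell=r$ if $h=0$, and $\ell=n\ln(1+m/n)/h$ if $h>0$. A fast algorithm finds $\hat z\in\{0,1\}^n$, vanishing wherever $z$ does, such that*
$$P(\hat z-z)\le h\mathbf 1,\qquad |\langle u_l,\hat z-z\rangle|=O\big(\ell+\varepsilon n+\sqrt{n\ln2q}\big)\quad(1\le l\le q).$$

*Proof.* Start from $y=y^0=(z-\varepsilon\mathbf 1)^+$. Let $F$ be the current set of free coordinates and $f=|F|$. Until the final step, only free coordinates are changed.

We call Lemma 3.7 repeatedly on the coordinates in $F$. Every call includes the $2q$ vectors $\pm u_l|_F/\lceil\sqrt f\rceil$, with an integer threshold between $4\sqrt{\ln64q}$ and $4\sqrt{\ln64q}+2$. These contribute at most $1/32\le f/32$ to the sum in (2). Each call at least halves $f$. So all calls together change $\langle u_l,y\rangle$ by $O(\sqrt{n\ln2q})$.

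*First stage.* While $f\ge64r$, call the lemma with the additional vectors $\pm P_k|_F/n$ and threshold 0, where $k$ ranges over a row basis of $P$. They contribute $2r\le f/32$ to (2). These calls leave $Py$ unchanged.

If $h=0$, set the fewer than $64r$ remaining free coordinates to zero and go to the final step. This does not increase $Py$, and it moves $y$ by $O(\ell)$ in $\ell_1$-norm.

*Second stage ($h>0$).* Now $f\le f_0:=\min(n,64m)$. For $j=0,\dots,\lfloor\log_2f_0\rfloor$, put
$$f_j=f_02^{-j},\qquad h_j=\frac h4\Big(\frac34\Big)^j,\qquad \theta_j=\frac{\lambda_j^2}{4h_j},$$
where $\lambda_j$ is an integer between $4\sqrt{\ln(128m/f_j)}$ and that number plus 2. Phase $j$ begins with $f\le f_j$ and will end with $f\le f_j/2$.

In phase $j$, replace every free $y_i$ by $(y_i-\theta_j)^+$ and recompute $F$. If now $f\le f_j/2$, the phase ends. Otherwise put $a_k=\sum_{i\in F}P_{ki}$, and call the lemma with threshold $\lambda_j$ for the additional vectors
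$$v_k=\frac{\lambda_j\,P_k|_F}{\theta_ja_k+h_j}\qquad(1\le k\le m).$$
They have norm at most 1, because
$$\theta_ja_k+h_j\ge2\sqrt{\theta_jh_ja_k}=\lambda_j\sqrt{a_k}\ge\lambda_j\big\|P_k|_F\big\|_2.$$
They contribute at most $f_j/128\le f/32$ to (2).

The call raises $\langle P_k,y\rangle$ by at most $\theta_ja_k+h_j$. The preceding shift lowered it by at least $\theta_ja_k$, since each coordinate that stayed free dropped by exactly $\theta_j$. The net increase in phase $j$ is therefore at most $h_j$, and $\sum_jh_j\le h$. After the last phase no coordinate is free.

The shifts have total $\ell_1$-norm at most
$$\sum_j\theta_jf_j=O\Big(\frac{f_0}h\Big)\sum_j\Big(\ln\frac{128m}{f_0}+j\Big)\Big(\frac23\Big)^j=O\Big(\frac{f_0}h\ln\frac{128m}{f_0}\Big).$$
If $f_0=n$, then $m/n\ge1/64$ and $\ln(128m/n)=O(\ln(1+m/n))$. Otherwise $m/n<1/64$ and $f_0\ln2=O(m)=O(n\ln(1+m/n))$. In both cases the total is $O(\ell)$.

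*Final step.* Round each $y_i$ to the nearest integer $\hat z_i$. A coordinate rounded to 1 had $y_i^0>\varepsilon$, so $z_i-y_i^0=\varepsilon\ge\hat z_i-y_i$. A coordinate rounded to 0 has $\hat z_i-y_i\le0\le z_i-y^0_i$. Thus $\hat z-z\le y-y^0$, and
$$P(\hat z-z)\le P(y-y^0)\le h\mathbf 1.$$
The initial shift and the final rounding each move the point by at most $\varepsilon n$ in $\ell_1$-norm. Adding up the contributions gives the bound on $\langle u_l,\hat z-z\rangle$.

There are $O(\log n)$ calls, and their vectors depend only on the input and on $F$. So all numbers keep polynomial length and the algorithm is fast. □

*Proof of Theorem 3.1.* We may take $B=\min_kb_k$. Let $r=\operatorname{rank}W$, and let $\Gamma_2$ be the second term in the definition of $\Gamma$. If $B=0$, put $\delta=0$. Otherwise compute a rational $\Gamma'\in[\Gamma_2/2,\Gamma_2]$, and put $\delta=0$ if $\Gamma'\ge r$ and $\delta=\Gamma'/N<1$ if $\Gamma'<r$.

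For each $z'$ listed by Proposition 3.5, apply Theorem 3.8 to the fractional part of $(1-\delta)z'$, with $h=\delta B$ and the $q=(n+1)^{D-1}$ vectors $u_I$. Add back the integer part and call the result $\hat z$. Then $0\le\hat z\le c$ and
$$P\hat z\le(1-\delta)b+\delta B\mathbf 1\le b,$$
so $c-\hat z$ is feasible.

If $\delta=0$, then $\ell=r=\Gamma$. Otherwise $\Gamma_2\le2\Gamma$, $\delta N\le\Gamma_2$ and $\ell=\Gamma_2^2/(\delta N)\le2\Gamma_2$. Also $\sqrt{n\ln2q}=O_D(N^{2/3})=O_D(\varepsilon N)$. Hence $\|\hat z-z'\|_g=O_D(\varepsilon N+\Gamma)$.

If $x^*$ is optimal, some listed $z'$ is within $12\varepsilon N$ of $c-x^*$ in the seminorm. By Lemma 3.4, the best of the points $c-\hat z$ satisfies the required bound. □

### 3.4. The lower bound

Let $\kappa=\kappa_0/16$, with $\kappa_0$ from Theorem 2.4.

**Lemma 3.9.** *For integers $1\le k\le t$ one can construct in time $2^{O(t)}$ a set $\Sigma=-\Sigma\subseteq\{\pm1\}^t$ of size at most $4t\cdot24^k$ with the following property. Every $y\in\{-3,\dots,2\}^t$ with at least $\kappa t$ non-zero entries has $\langle\sigma,y\rangle\ge\kappa\sqrt{kt}/2$ for some $\sigma\in\Sigma$.*

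*Proof.* Let $y$ have $t'\ge\kappa t$ non-zero entries, and put $k'=\min(k,t')\ge\kappa k$. Split the support of $y$ into $k'$ blocks, each of size at least $t'/(2k')$.

For uniform $\sigma$, the sum $Y$ of the $\sigma_ey_e$ over one block is symmetric and has $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality,
$$Y\ge\sqrt{\mathbb EY^2/2}\ge\sqrt{t'/(4k')}$$
with probability at least $1/24$. The blocks are independent. So with probability at least $24^{-k}$ we have $\langle\sigma,y\rangle\ge\sqrt{k't'}/2\ge\kappa\sqrt{kt}/2$.

Choose sign vectors greedily, each serving at least a $24^{-k}$ fraction of the vectors $y$ not yet served. After $2t\cdot24^k$ choices at most $6^te^{-2t}<1$ remain. Finally add the negatives. □

*Proof of Theorem 3.3.* Let $1\le k\le t$ and $\rho\ge1$ be integers, chosen below. Take $t$ disjoint copies of a formula from Theorem 2.4.

*Equations.* Introduce a 0/1 variable for each literal and two more, $s$ and $s'$, for each clause. For each propositional variable $\xi$ and each clause $l_1\vee l_2\vee l_3$, write
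$$z_\xi+z_{\bar\xi}=1,\qquad z_{l_1}+z_{l_2}+z_{l_3}+s+s'=3.$$
There are $R$ equations in $2R$ variables, where $t$ divides $R$, and $5R/8$ of the equations come from clauses. Each variable occurs in between one and six equations. Let $\operatorname{res}_e\in\{-3,\dots,2\}$ be the left side of equation $e$ minus its right side.

If the formula is satisfiable, the system has a solution. In the other case, take any 0/1 point and assign $\xi=z_\xi$. For each falsified clause, either its own equation fails or the equation of one of its variables fails. A failing equation accounts for at most five clauses. So at least $\kappa_0R/8=2\kappa R$ equations fail.

*The program.* Partition the equations into $R/t$ groups of size $t$. Give each group $G$ its own $\rho t$ new 0/1 variables $p_{G,a}$, and define
$$H_G=-\sum_{e\in G}\operatorname{res}_e+\sum_a(1-p_{G,a}).$$
For each $G$ and each $\sigma\in\Sigma$, impose $\sum_{e\in G}\sigma_e\operatorname{res}_e\le2H_G$, that is,
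$$\sum_{e\in G}(2+\sigma_e)\operatorname{res}_e+2\sum_a(p_{G,a}-1)\le0. \tag{3}$$
This is a packing constraint with coefficients in $[0,18]$ and right-hand side at least $2\rho t$. Complementing all variables gives a feasible covering system $Wx\ge d$ with
$$n=(2+\rho)R,\qquad m\le4\cdot24^kR,\qquad \min_jb_j\ge\rho t/9.$$
Here $d\ge0$, because every residual at the all-ones point is 1 or 2.

In the complemented variables, $\sum_GH_G=\sum_io_ix_i-H_0$, with $o_i\in\{1,\dots,6\}$ and a known constant $H_0\ge R$. Take the smooth objective $g(x)=\frac16n^{D-1}\sum_io_ix_i$.

*The gap.* Since $\Sigma=-\Sigma$, every feasible point has $H_G\ge0$ for all $G$. In the satisfiable case, a solution of the equations with all $p_{G,a}=1$ is feasible and has every $H_G=0$.

In the other case, at every feasible point at least a $\kappa$ fraction of the groups contain $\kappa t$ or more failing equations. By Lemma 3.9, each such group has $H_G\ge\kappa\sqrt{kt}/4$. The optimum is thus larger than in the satisfiable case by at least
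$$\frac{n^{D-1}}6\cdot\frac{\kappa R}t\cdot\frac{\kappa\sqrt{kt}}4\ \ge\ \frac{\kappa^2}{72}\cdot\frac1\rho\sqrt{\frac kt}\;n^D. \tag{4}$$
An algorithm with error below (4) distinguishes the two cases.

*Parameters for (a).* Choose
$$k=\max\{1,\lfloor\log_{24}\mu\rfloor\},\qquad \rho=\Big\lceil\frac{96}{\min(1,\mu)}\Big\rceil,\qquad t=\max\{k,\lceil9B/\rho\rceil\}.$$
Then $m/n\le4\cdot24^k/\rho\le\mu$, and all slacks are at least $B$. With absolute constants, $1/\rho=\Theta(\min(1,\mu))$ and $k/\rho=\Theta(\ln(1+\mu))$.

If $t=k$, then $\rho^{-1}\sqrt{k/t}=1/\rho$. Otherwise $t\le18B/\rho$, and $\rho^{-1}\sqrt{k/t}\ge\sqrt{k/(18\rho B)}$. In both cases (4) is $\Omega(\phi(\mu,B)n^D)$.

*Parameters for (b).* Let $R_0=R/t$ be the number of equations of one copy. Choose $k=t=\lceil\log_2R_0\rceil$ and $\rho=18K$. The reduction takes polynomial time and $m=n^{O(1)}$. For large $R_0$, all slacks are at least $2Kt\ge K\log_2n$. The gap (4) is $\Omega(n^D/K)$. □

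For $D=2$ and fixed $\mu,B$, these are positive Smooth MQP instances in the sense of [25], with $\mathrm{OPT}\ge nH_0/6=\Omega(n^2)$. So Corollary 3.7 of [25] also needs a hypothesis such as the one in Corollary 3.2(b).

## 4. Applications

The scheduling theorems of [25] were deduced from the main theorem there. We now prove stronger ones directly. The plan is again to solve a positive linear program, make room in the constraints, and round. For transportation constraints, an exact rounding can take the place of Theorem 3.8.

### General model

In this section there are $n$ job types with multiplicities $n_j$, and $N=\sum_jn_j$. There are $m$ machines, and machine $i$ accepts at most $c_i$ jobs. All numbers are written in binary. We assume $\sum_ic_i\ge N$, and we replace $c_i$ by $\min(c_i,N)$.

A job of type $j$ in position $k$ on machine $i$ costs $\alpha_{ij}+\beta_{ij}k$, where $\alpha_{ij},\beta_{ij}\ge0$. This covers both problems of [15, 25]:

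- In the *weighted model with identical processing requirements*, the cost is $w_{ij}(r_i+k/s_i)$.
- In the *unweighted model with variable processing requirements*, the cost is $v_i(r_i+kp_{ij})$, with positions counted from the last job.

A schedule is output as a list of blocks of identical jobs. Closing gaps between occupied positions never raises its cost. Put $U=\max_{i,j}(\alpha_{ij}+\beta_{ij}c_i)$.

With unary multiplicities these are assignment problems, and bipartite matching was recently placed in NC [8]. With binary multiplicities the jobs cannot be listed one by one.

### 4.1. Approximation results

**Theorem 4.1.** *For every such instance, fast algorithms find*

*(a) a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ with at most $\lceil(1+\varepsilon)c_i\rceil$ jobs on machine $i$;*

*(b) a schedule respecting all capacities, of cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon NU$.*

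If every $c_i=N$, part (a) is an approximation scheme for arbitrary weights, release times and processing times. The dense instances of [25] have $U=O(N)$ and $\mathrm{OPT}=\Omega(N^2)$, so part (b) contains Theorems 4.2 and 4.3 of [25].

The rounding below is the bit-by-bit flow rounding of Cohen [10], with costs taken into account.

**Lemma 4.2.** *Suppose $n_j$ units of each type $j$ are assigned fractionally to bins with positive integer capacities and given unit costs. If no bin is filled beyond $1-\varepsilon$ times its capacity, a fast algorithm finds an integral assignment that respects the capacities and costs no more.*

*Proof.* Let $E$ be the number of type–bin pairs, and let $e_0=\lceil\log_2(E/\varepsilon)\rceil$. Round every amount down to a multiple of $2^{-e_0}$. Give what was removed from type $j$ to the cheapest bin that $j$ used. The cost does not grow, and each load grows by at most $\varepsilon$.

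For $e=e_0,\dots,1$, consider the bipartite graph of the pairs whose amount is an odd multiple of $2^{-e}$. Every type has even degree. Pair up the edges at each vertex and use pointer jumping. This splits the graph into closed trails and open trails, where each odd-degree bin is the end of exactly one open trail. Along each trail, alternately add and subtract $2^{-e}$, in whichever of the two ways does not raise the cost.

All amounts become non-negative multiples of $2^{-(e-1)}$, and the total of each type is unchanged. Only a bin of odd degree changes its load, and it does so by $2^{-e}$. Its load was an odd multiple of $2^{-e}$, hence at least $2^{-e}$ below its capacity. □

*Proof of Theorem 4.1.* Put $\delta=\varepsilon/14$. We group positions geometrically, as in interval-indexed relaxations [16]. The bins of machine $i$ are the non-empty sets
$$J=\mathbb Z\cap[1,c_i]\cap\big[(1+\delta)^e,(1+\delta)^{e+1}\big),\qquad e\ge0.$$
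Bin $J$ has capacity $|J|$ and unit cost $\alpha_{ij}+\beta_{ij}\max J$. There are $O(m\log(2N)/\delta)$ bins. Passing from positions to bins multiplies the cost by at most $1+\delta$. An integral assignment to bins yields a schedule of no greater cost.

Apply Theorem 2.2, with accuracy $\delta$, to the system stating that all jobs are assigned, that bin capacities hold, and that the cost is at most $V$. Try in parallel $V=0$ and a geometric sequence of ratio $1+\delta$, running from the least positive $\alpha_{ij}+\beta_{ij}$ until it passes $(1+\delta)NU$. One of these values lies in $[(1+\delta)\mathrm{OPT},(1+\delta)^2\mathrm{OPT}]$, and its system is feasible.

Take the least $V$ for which a vector is returned, and scale each type down so that exactly $n_j$ units are assigned. We obtain a fractional assignment $x$ with loads at most $(1+\delta)|J|$ and cost at most $(1+\delta)^3\mathrm{OPT}$.

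For (b), keep $(1-2\delta)x$, and send the rest to an extra bin of capacity $N$ and unit cost $U$. Every bin is filled to at most $1-\delta$ times its capacity. Apply Lemma 4.2 with accuracy $\delta$. Then use prefix sums to place the jobs of the extra bin in unused positions, each of which costs at most $U$. The total cost is at most $(1+\delta)^3\mathrm{OPT}+2\delta NU$.

For (a), spread the contents of each bin $J$ uniformly over the real interval $(\min J-1,\max J]$, and dilate the axis by the factor $1+3\delta$. The density becomes at most $(1+\delta)/(1+3\delta)\le1-\delta$. Assign the mass at each point to the position obtained by rounding that point up. On machine $i$, this position is at most $\lceil(1+3\delta)c_i\rceil$.

Mass that came from $(k-1,k]$ has mean position at most
$$\int_{k-1}^k\lceil\tau+3\delta k\rceil\,d\tau=(1+3\delta)k.$$
So the cost grows by a factor of at most $1+3\delta$. Regroup the positions into bins for the enlarged capacities. The new amounts are found by intersecting intervals. Lemma 4.2 now gives a schedule of cost at most $(1+\delta)^4(1+3\delta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

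For arbitrary capacities, some concession of the kind made in (a) or (b) is necessary.

**Proposition 4.3.** *Allow zero weights in the weighted model and zero processing times in the unweighted model. Unless P = NC, neither model has an NC algorithm that respects binary capacities and achieves a finite approximation ratio.*

*Proof.* Deciding whether a network with binary capacities carries a flow of a given value $F$ is P-complete [18]. We use the standard transformation of flows into transportation problems.

Make each vertex a machine. Its capacity is the total capacity of its outgoing arcs, decreased by $F$ at the source and increased by $F$ at the sink. If the source's capacity is negative, there is no such flow. Make each arc a job type whose multiplicity is the arc's capacity. Set $\alpha_{ij}=0$. Set $\beta_{ij}=0$ at the two ends of the arc and $\beta_{ij}=1$ elsewhere. Both models can express these costs.

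The machine capacities sum to $N$, so every machine is full in any schedule. Read the number of jobs placed at the head of an arc as the flow on that arc. Schedules of cost zero then correspond to integral flows of value $F$. A finite ratio would decide whether $\mathrm{OPT}=0$. □

## Open questions

Theorem 3.3 concerns 0/1 variables, and we have not shown that the dependence of Theorem 3.1 on $N$ is optimal when $N$ is much larger than $n$. It would also be useful to have a tight bound in terms of the whole vector of slacks, since a few tight rows should cost little when all the others are loose.
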